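\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
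\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Collapse and Revival of the Hierarchy\\ for Quantum Channel Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen, Wang, and Zhang showed that certifying a $d$-dimensional channel to a unitary target, within diamond distance $\eps$, costs $\Theta(d/\eps^2)$, $\Theta(d/\eps)$, and $\Theta(\sqrt d/\eps)$ queries with incoherent, coherent, and source-code access. We ask which other targets are as easy as a unitary, and what happens to this hierarchy for them. We prove that:
\begin{enumerate}[label=(\roman*)]
\item No target is easier than a unitary in any of the three models, up to constants. A target at distance $\eta$ from the unitary channels needs $\Omega(d/\eps+\eta d/\eps^2)$ coherent queries. The first term proves a conjecture of Rosenthal, Aaronson, Subramanian, Datta, and Gur.
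\item Every well-conditioned extreme channel attains all three lower bounds. This includes a random channel of Kraus rank $2\le r\le(1-\beta)d$, for any fixed $\beta>0$. For such a target, incoherent and coherent access both cost $\Theta(d/\eps^2)$, independently of $r$.
\item For a random channel of Kraus rank $(1+\beta)d\le r=O(d)$, the incoherent complexity jumps to $\Theta(d^{3/2}/\eps^2)$, while the coherent complexity stays $\Theta(d/\eps^2)$.
\end{enumerate}
For random targets, the advantage of quantum memory therefore disappears at Kraus rank $2$ and returns at Kraus rank $d$.
\end{abstract}

\section{Introduction}

Certification asks whether a quantum device behaves as specified. For states, its cost is closely tied to the rank of the specification. A pure state needs $\Theta(1/\eps^2)$ copies. A maximally mixed state of rank $r$ needs $\Theta(r/\eps^2)$ copies with collective measurements \cite{OW15,BOW19} and $\Theta(r^{3/2}/\eps^2)$ with single-copy measurements \cite{BCL20,CHLL22}.

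For channels, most work concerns two targets: unitary channels \cite{FFGO23,JO26,CWZ26} and the completely depolarizing channel \cite{FFGO23,GJD26}. This paper studies targets in between. We find that the analogy with states fails there, because the Kraus rank of a typical target can grow almost to the dimension without increasing the incoherent complexity.

\paragraph{Quantum channel certification to a general target.}
We are given a description of a channel $\cN$ on $\C^d$, with $d\ge2$, and queries to an unknown channel $\cE$ on $\C^d$. With probability at least $2/3$, we must distinguish
\[
\textup{Case 1}\colon \cE=\cN
\qquad\text{from}\qquad
\textup{Case 2}\colon \norm{\cE-\cN}_\diamond\ge\eps .
\]
Nothing else is promised about $\cE$. In particular, its Kraus rank is arbitrary. Only queries are counted.

\paragraph{Access models and the hierarchy.}
We use the three models compared by Chen, Wang, and Zhang \cite{CWZ26}.
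\begin{enumerate}
\item \textbf{Incoherent access.} Each query acts on part of a freshly prepared state, which is then measured. Ancillas are allowed, and each experiment may depend on all earlier outcomes.
\item \textbf{Coherent access.} Queries are interleaved with arbitrary quantum operations.
\item \textbf{Source-code access.} The algorithm may apply a unitary $W$, its inverse, and their controlled versions, where $\cE(\rho)=\tr_{\mathsf E}(W(\rho\otimes\ketbra00_{\mathsf E})W^\dag)$. It must be correct for every such $W$.
\end{enumerate}
They proved that for a unitary target the complexities are $\Theta(d/\eps^2)$, $\Theta(d/\eps)$, and $\Theta(\sqrt d/\eps)$. All three of their algorithms undo the target and check that a maximally entangled state comes back, so all three appear to need unitarity. We ask whether this is so: \emph{which targets are as easy to certify as a unitary, and is the hierarchy still strict for them?}

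It turns out that only the coherent bound is about unitarity. The other two follow from a quantitative form of the fact that a unitary channel is an \emph{extreme point} of the set of channels.

\begin{table}[t]
\centering
\small
\begin{tabular}{lccc}
\toprule
\textbf{Target} & \textbf{Incoherent} & \textbf{Coherent} & \textbf{Source-Code}\\
\midrule
Unitary \cite{CWZ26} & $\Theta(d/\eps^2)$ & $\Theta(d/\eps)$ & $\Theta(\sqrt d/\eps)$\\
\addlinespace
Every target & $\Omega(d/\eps^2)$ & $\Omega(d/\eps+\eta d/\eps^2)$ & $\Omega(\sqrt d/\eps)$\\
\addlinespace
Every target with $\chi=O(d)$ & $\Theta(d/\eps^2)$ & $\Theta(d/\eps+\eta d/\eps^2)$ & $\Theta(\sqrt d/\eps)$\\
\addlinespace
Random, $2\le r\le(1-\beta)d$ & $\Theta(d/\eps^2)$ & $\Theta(d/\eps^2)$ & $\Theta(\sqrt d/\eps)$\\
\addlinespace
Random, $(1+\beta)d\le r\le d/\beta$ & $\Theta(d^{3/2}/\eps^2)$ & $\Theta(d/\eps^2)$ & $\Omega(\sqrt d/\eps)$, $O(d/\eps)$\\
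\bottomrule
\end{tabular}
\caption{Cost of certification for different targets. Here $r$ is the Kraus rank, $\eta$ is the distance to the unitary channels, and $\chi$ is defined in \eqref{eq:chi}. The last four rows are proved in this paper.}
\label{tab:main}
\end{table}

\subsection{Main results}

A \emph{random channel of Kraus rank $r$} is one whose Stinespring isometry $\C^d\to\C^d\otimes\C^r$ is Haar distributed.

\begin{theorem}[Collapse and revival]\label{thm:main-random}
Fix $\beta\in(0,1/2]$, and let $\cN$ be a random channel of Kraus rank $r$. With probability $1-o(1)$ as $d\to\infty$, the following hold for all $0<\eps\le\eps_0(\beta)$, with constants depending only on $\beta$.
\begin{enumerate}
\item If $2\le r\le(1-\beta)d$, certification to $\cN$ takes $\Theta(d/\eps^2)$ incoherent queries, $\Theta(d/\eps^2)$ coherent queries, and $\Theta(\sqrt d/\eps)$ source-code queries.
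\item If $(1+\beta)d\le r\le d/\beta$, it takes $\Theta(d^{3/2}/\eps^2)$ incoherent queries, $\Theta(d/\eps^2)$ coherent queries, and $O(d/\eps)$ source-code queries.
\end{enumerate}
\end{theorem}

The first part is an instance of a theorem about arbitrary targets, which involves two parameters. One is
\[
\eta(\cN)\coloneqq\min_{\cU\text{ unitary}}\norm{\cN-\cU}_\diamond .
\]
For the other, write $\Ad_K(\rho)=K\rho K^\dag$, and let $\norm{A}_\Phi=\norm{A}_{\mathrm F}/\sqrt d$ be the normalized Frobenius norm. The \emph{Kraus space} $S$ of $\cN$ is the span of its Kraus operators. Let $\cL(S)$ be the real span of $\{\Ad_K:K\in S\}$, and define
\begin{equation}\label{eq:chi}
\mu(S)\coloneqq\sup_{0\ne\Lambda\in\cL(S)}\frac{\norm{\Lambda}_\diamond}{\norm{\Lambda^\dag(I)}_\Phi},
\qquad
\chi(\cN)\coloneqq\bigl(\sqrt d+\mu(S)\bigr)^2 .
\end{equation}
By Choi's criterion \cite{Cho75}, $\cN$ is extreme exactly when $\Lambda\mapsto\Lambda^\dag(I)$ is injective on $\cL(S)$, that is, when $\mu(S)<\infty$. So $\mu$ is a condition number for extremality. A unitary channel has $\mu=1$.

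\begin{theorem}[Theorems \ref{thm:inc-ub}, \ref{thm:inc-lb}, \ref{thm:coh-ub}, \ref{thm:coh-lb}, \ref{thm:src-ub} and \ref{thm:src-lb} combined]\label{thm:main-all}
Let $\cN$ be any channel on $\C^d$, let $\eta=\eta(\cN)$ and $\chi=\chi(\cN)$, and let $0<\eps\le1/32$. With absolute constants, the query complexity of certification to $\cN$ is:
\begin{enumerate}
\item $\Omega(d/\eps^2)$ and $O(\chi/\eps^2)$ with incoherent access;
\item $\Omega(d/\eps+\eta d/\eps^2)$ and $O(\chi/\eps+\eta\chi/\eps^2)$ with coherent access;
\item $\Omega(\sqrt d/\eps)$ and $O(\sqrt\chi/\eps)$ with source-code access.
\end{enumerate}
\end{theorem}

All three pairs of bounds match when $\chi=O(d)$. Quantum memory then saves a factor $\Theta(1/(\eta+\eps))$. Theorem \ref{thm:random} shows that this applies to a gate with random noise of any strength and up to $(1-\beta)d$ noise operators.

\begin{remark}
For an explicit example, take any gate on $\log_2 d$ qubits followed by amplitude damping of strength $p$ on one qubit. Unitaries do not change $\mu$ or $\eta$, so we may ignore the gate. The Kraus space is spanned by $K_0=\operatorname{diag}(1,\sqrt{1-p})\otimes I$ and $K_1=\ketbra01\otimes I$. The products $K_i^\dag K_j$ are $\operatorname{diag}(1,1-p)$, $\ketbra01$, $\ketbra10$, and $\ketbra11$, tensored with $I$. These are linearly independent uniformly in $p$, so $\mu=O(1)$. Also $\eta=\Theta(p)$, where the lower bound holds because the Choi state has largest eigenvalue $1-p/2$. Hence the coherent complexity is $\Theta(d/\eps+pd/\eps^2)$.
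\end{remark}

\begin{remark}
The best bounds previously stated for general targets are collected in \cite[Table 1]{GJD26}. They are $\widetilde O(d^{3.5}/\eps^2)$ incoherent queries \cite{RAS+24}, $O(d^3/\eps^2)$ coherent queries \cite{FFGO23,BOW19}, and the coherent lower bound $\Omega(\sqrt d/\eps)$ \cite{RAS+24}. For Kraus rank $r$, certifying the Choi state in fidelity \cite{BOW19} gives $O(rd/\eps^2)$ coherent queries. The first part of Theorem \ref{thm:main-random} removes the factor $r$ and uses no quantum memory.

Rosenthal et al.\ \cite{RAS+24} proved the lower bound $\Omega(d/\eps)$ for pure-state replacement channels. They conjectured it for all targets with input dimension $d$ and output dimension at least $2$, and Theorem \ref{thm:coh-lb} proves it in that generality. The broader goal of adapting the complexity to the target was raised in \cite{FFGO23}.
\end{remark}

\subsection{Techniques}

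\paragraph{Incoherent and source-code access.}
We only test whether the Choi state of $\cE$ lies in the support of the Choi state of $\cN$. This test cannot see a change inside the support. If $\cN$ is extreme, however, such a change alone violates trace preservation, and repairing the violation pushes weight out of the support. Lemma \ref{lem:leak} shows that this weight is at least $\norm{\cE-\cN}_\diamond^2/(9\chi)$. For a unitary target, this is the fidelity inequality of \cite{CWZ26} up to a constant. As in that paper, amplitude estimation then gives a quadratic speedup with source code.

\paragraph{Coherent access.}
The algorithm of \cite{CWZ26}, which builds on \cite{HKOT23}, amplifies errors by composing the channel with itself. For a noisy target, this also accumulates the intended noise. We therefore check after each query whether an intended noise event occurred, and discard the run if so. Error detection is used in a similar spirit in quantum metrology \cite{KLSL14}. Only one Kraus operator of $\cE$ is amplified in this way. The others are small, and we show that errors in them are easier to detect by the required factor.

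The lower bound adapts the potential argument of Regev and Schiff \cite{RS08} to a perturbation of one column of the Stinespring isometry. The new step is to find, for every target, a perturbation that has weight $\gamma$ but moves the channel by $\Omega(\sqrt{\gamma\eta})$. That noise tends to destroy $1/\eps$ scaling is familiar from metrology \cite{DKG12}, and a related transition occurs in channel tomography \cite{CGO+26}.

\paragraph{The threshold at Kraus rank $d$.}
The map $\Lambda\mapsto\Lambda^\dag(I)$ goes from $r^2$ to $d^2$ real dimensions. For a random target, we relate it to a sum of $d$ independent matrices that has the covariance of a matrix with independent Gaussian entries. The universality theorem of Brailovskaya and van Handel \cite{BvH24} then bounds its least singular value for $r\le(1-\beta)d$.

For $r\ge(1+\beta)d$ the map has a large kernel, and we hide a Gaussian perturbation in it. Gaussian perturbations were used for mixedness testing in \cite{CHLL22}, and perturbations within a subspace in \cite{LA24}. Our subspace has no symmetry and the algorithm is adaptive. We handle both by observing that the posterior stays strongly log-concave, so its mean moves slowly. This way of controlling a martingale of means is borrowed from stochastic localization \cite{Eld13}.

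\subsection{Discussion}

Table \ref{tab:main} shows that the gap between incoherent and coherent access has two separate causes. Near a unitary, memory amplifies small errors and improves the dependence on $\eps$. Beyond Kraus rank $d$, it allows collective measurements and improves the dependence on $d$. We leave the following open.
\begin{itemize}
\item The source-code entry in the last row of Table \ref{tab:main} is not determined.
\item For random targets, we have no tight bounds in the window $r=(1+o(1))d$ or for $r\gg d$.
\item We do not claim that the upper bounds of Theorem \ref{thm:main-all} are tight when $\chi\gg d$.
\end{itemize}

\subsection{Organization}

Sections \ref{sec:inc}, \ref{sec:coh} and \ref{sec:src} prove Theorem \ref{thm:main-all}, one model at a time. Section \ref{sec:flat} treats a class of targets that need not be extreme. Section \ref{sec:random} analyzes random targets and proves Theorem \ref{thm:main-random}.

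\section{Incoherent access}\label{sec:inc}

Throughout, $\norm{\cdot}$ is the Euclidean or operator norm and $\norm{\cdot}_1$ is the trace norm. Let $\ket\Phi$ be the maximally entangled state, so that $\norm{A}_\Phi=\norm{(A\otimes I)\ket\Phi}$. The Choi operator of a map $\Lambda$ is $J(\Lambda)=(\Lambda\otimes\cI)(\ketbra\Phi\Phi)$. Let $\Pi$ be the projector onto $\{(K\otimes I)\ket\Phi:K\in S\}$, which is the support of $J(\cN)$. The \emph{leakage} of $\cE$ is
\[
\ell(\cE)\coloneqq1-\tr(\Pi J(\cE)).
\]
If $K_1,\dots,K_r$ span $S$, then $\cL(S)$ consists of the maps
\begin{equation}\label{eq:LambdaX}
\Lambda_X(\rho)=\sum_{i,j}X_{ij}K_j\rho K_i^\dag
\quad\text{with $X$ Hermitian, and}\quad
\Lambda_X^\dag(I)=\sum_{i,j}X_{ij}K_i^\dag K_j .
\end{equation}
In the algorithms, $\eps\in(0,2]$ and $\delta\in(0,1/3]$.

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{Support test: \texttt{SupportCert}$(\eps,\delta,\cE,\cN)$}\label{alg:inc}
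\begin{algorithmic}[1]
\For{$i=1$ to $\ceil{9\chi\ln(1/\delta)/\eps^2}$}
\State Prepare $J(\cE)$ with one query and measure $\{\Pi,I-\Pi\}$.
\State If the outcome is $I-\Pi$, \Return $\mathsf{reject}$.
\EndFor
\State \Return $\mathsf{accept}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inc-ub}
Let $\cN$ be extreme. Algorithm \ref{alg:inc} makes $O(\chi\log(1/\delta)/\eps^2)$ queries. It always accepts $\cN$, and it rejects every $\cE$ with $\norm{\cE-\cN}_\diamond\ge\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Each round rejects with probability $\ell(\cE)$. This is $0$ in Case 1, and at least $\eps^2/(9\chi)$ in Case 2 by Lemma \ref{lem:leak}.
\end{proof}

\begin{remark}
Extremality is necessary for one-sided error, even with coherent access. Suppose $\cN=(\cE_1+\cE_2)/2$ with $\cE_1\ne\cN$. A $T$-query algorithm rejects $\cN$ with probability at least $2^{-T}$ times the probability that it rejects $\cE_1$. So the extreme channels are exactly the targets with one-sided testers for all $\eps$. One-sided testers for three families of extreme targets, in an average-case distance, appear in \cite[Theorem 1.8]{RAS+24}.
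\end{remark}

\subsection{Technical lemmas}

Let $\{B_a\}$ be Kraus operators of $\cE$. Write $B_a=B_a^\parallel+B_a^\perp$, where $B_a^\parallel\in S$ and $B_a^\perp$ is Hilbert--Schmidt orthogonal to $S$. Put $\cE^\parallel=\sum_a\Ad_{B_a^\parallel}$, so that $J(\cE^\parallel)=\Pi J(\cE)\Pi$. Partition the indices into groups $g$ in any way, and set
\[
\ell_g=\sum_{a\in g}\norm{B_a^\perp}_\Phi^2,
\qquad
w_g=\norm[\Big]{\sum_{a\in g}B_a^\dag B_a}^{1/2}\le1 .
\]
Note that $\sum_g\ell_g=\ell(\cE)$.

\begin{lemma}\label{lem:leak}
For every target $\cN$,
\begin{equation}\label{eq:parallel}
\norm{\cE-\cE^\parallel}_\diamond\le\sum_g\sqrt{d\ell_g}\,\bigl(2w_g+\sqrt{d\ell_g}\bigr).
\end{equation}
If $\cN$ is extreme, then
\begin{equation}\label{eq:leak}
\norm{\cE-\cN}_\diamond\le\sum_g\sqrt{\chi\ell_g}\,\bigl(2w_g+\sqrt{\chi\ell_g}\bigr),
\end{equation}
and in particular $\ell(\cE)\ge\norm{\cE-\cN}_\diamond^2/(9\chi)$.
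\end{lemma}

\begin{proof}
Let $W_g=\sum_{a\in g}B_a\otimes\ket a$ and $D_g=\sum_{a\in g}B_a^\perp\otimes\ket a$. Then $\norm{W_g}=w_g$ and $\norm{D_g}\le\norm{D_g}_{\mathrm F}=\sqrt{d\ell_g}$. We have
\[
(\cE-\cE^\parallel)(\rho)=\sum_g\tr_{\mathsf E}\bigl(D_g\rho W_g^\dag+W_g\rho D_g^\dag-D_g\rho D_g^\dag\bigr).
\]
A map $\rho\mapsto A\rho B^\dag$ has diamond norm at most $\norm A\norm B$, which gives \eqref{eq:parallel}.

The map $\Lambda=\cN-\cE^\parallel$ lies in $\cL(S)$. Since $\cN^\dag(I)=I=\cE^\dag(I)$,
\[
\Lambda^\dag(I)=(\cE-\cE^\parallel)^\dag(I)=\sum_g\bigl(D_g^\dag W_g+W_g^\dag D_g-D_g^\dag D_g\bigr).
\]
By the definition of $\mu$ and the inequality $\norm{AB}_{\mathrm F}\le\norm A\norm B_{\mathrm F}$,
\[
\norm\Lambda_\diamond\le\mu(S)\norm{\Lambda^\dag(I)}_\Phi\le\mu(S)\sum_g\sqrt{\ell_g}\,\bigl(2w_g+\sqrt{d\ell_g}\bigr).
\]
Adding this to \eqref{eq:parallel} and using $d\le\chi$ proves \eqref{eq:leak}. Finally, take a single group and $x=\sqrt{\chi\ell(\cE)}$. Then $\norm{\cE-\cN}_\diamond\le\min\{2,x(2+x)\}\le3x$.
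\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:inc-lb}
For every channel $\cN$ on $\C^d$ and $0<\eps\le1/32$, certification to $\cN$ requires $\Omega(d/\eps^2)$ incoherent queries.
\end{theorem}

\begin{proof}
If $\eta>1/2$, this follows from Theorem \ref{thm:coh-lb} below. Otherwise, let $\cU$ be a nearest unitary channel. For every channel $\mathcal F$,
\[
\norm{\cN\circ\mathcal F-\cN}_\diamond
\ge\norm{\cU\circ(\mathcal F-\cI)}_\diamond-\norm{\cN-\cU}_\diamond\norm{\mathcal F-\cI}_\diamond
\ge\tfrac12\norm{\mathcal F-\cI}_\diamond .
\]
Running a tester for $\cN$ on $\cN\circ\mathcal F$ therefore distinguishes $\mathcal F=\cI$ from $\norm{\mathcal F-\cI}_\diamond\ge2\eps$. That task requires $\Omega(d/\eps^2)$ incoherent queries, even with ancillas and adaptivity \cite{FFGO23}, \cite[Theorem 1]{JO26}.
\end{proof}

\section{Coherent access}\label{sec:coh}

\subsection{The algorithm}

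If $\eta>1/2$, Algorithm \ref{alg:inc} already has the desired cost, so assume $\eta\le1/2$. Compose $\cE$ and $\cN$ with the inverse of a unitary channel nearest to $\cN$. This does not change $\chi$, and afterwards $\norm{\cN-\cI}_\diamond=\eta$.

By Lemma \ref{lem:leading} below, some $K\in S$ has $\norm{K-I}\le\eta$. Hence $\norm{(I-\Pi)\ket\Phi}\le\eta$. Define
\[
\ket\phi=\frac{\Pi\ket\Phi}{\norm{\Pi\ket\Phi}},
\qquad
P=I-\Pi+\ketbra\phi\phi .
\]
Then $P$ is a projector whose range contains $\ket\phi$ and $\ket\Phi$. Let $R$ be the rotation in the plane of these two vectors that sends $\ket\phi$ to $\ket\Phi$, extended by the identity. It preserves the range of $P$, and
\begin{equation}\label{eq:R}
\norm{R-I}=\norm{\ket\phi-\ket\Phi}\le2\eta,
\qquad
(I-\ketbra\Phi\Phi)RP=R(I-\Pi).
\end{equation}

\begin{algorithm}[H]
\caption{Amplification with noise detection: \texttt{DetectCert}$(\eps,\delta,\cE,\cN)$}\label{alg:coh}
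\begin{algorithmic}[1]
\Procedure{Run}{$t$}
\State Prepare $\ket\Phi$.
\For{$i=1$ to $t$}
\State Apply $\cE\otimes\cI$ and measure $\{P,I-P\}$.
\State If the outcome is $I-P$, \Return $\mathsf{pass}$. Otherwise apply $R$.
\EndFor
\State Measure $\{\ketbra\Phi\Phi,I-\ketbra\Phi\Phi\}$, and \Return $\mathsf{pass}$ or $\mathsf{fail}$, respectively.
\EndProcedure
\For{$j=0$ to $\lfloor\log_2(2/\eps)\rfloor$}
\State $\eps_j\gets2^j\eps$, \quad $\gamma_j\gets\eta+2\eps_j$, \quad $t_j\gets\ceil{1/(9\gamma_j)}$.
\State Call \textsc{Run}$(1)$ a total of $\ceil{36\chi\gamma_j\ln(1/\delta)/\eps_j^2}$ times.\label{line:short}
\State Call \textsc{Run}$(t_j)$ a total of $\ceil{144\chi\ln(1/\delta)/(t_j\eps_j)^2}$ times.\label{line:long}
\EndFor
\State \Return $\mathsf{reject}$ if some call failed, and $\mathsf{accept}$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:coh-ub}
Let $\cN$ be extreme. There is a coherent algorithm that makes $O((\chi/\eps+\eta\chi/\eps^2)\log(1/\delta))$ queries, always accepts $\cN$, and rejects every $\cE$ with $\norm{\cE-\cN}_\diamond\ge\eps$ with probability at least $1-\delta$.
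\end{theorem}

\begin{proof}
It remains to analyze Algorithm \ref{alg:coh} for $\eta\le1/2$.

\textbf{The case $\cE=\cN$.}
A query sends $\ket\Phi$ to a state supported on the range of $\Pi$. Since $P\Pi=\ketbra\phi\phi$, the outcome $P$ leaves the state $\ket\phi$, which $R$ returns to $\ket\Phi$. So no call fails.

\textbf{The case $\norm{\cE-\cN}_\diamond\ge\eps$.}
Choose $j$ with $\eps_j\le\norm{\cE-\cN}_\diamond<2\eps_j$. Then $\norm{\cE-\cI}_\diamond\le\gamma_j$. Take the Kraus operators given by Lemma \ref{lem:leading}. Put $B_0$ in group $0$ and the rest in group $1$, so that $w_1\le\sqrt{2\gamma_j}$. With $x_g=\sqrt{\chi\ell_g}$, inequality \eqref{eq:leak} gives
\[
\eps_j\le x_0(2+x_0)+x_1\bigl(2\sqrt{2\gamma_j}+x_1\bigr).
\]
If $x_0<\eps_j/6$, the first term is less than $\eps_j/2$. If $x_1<\eps_j/(6\sqrt{\gamma_j})$, then $x_1<\sqrt{\gamma_j}/12$ and the second term is less than $\eps_j/2$. Therefore
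\[
\ell_1\ge\frac{\eps_j^2}{36\chi\gamma_j}
\qquad\text{or}\qquad
\ell_0\ge\frac{\eps_j^2}{36\chi}.
\]
By \eqref{eq:R}, \textsc{Run}$(1)$ fails with probability $\ell(\cE)\ge\ell_1$. So in the first case, Line \ref{line:short} produces a failure with probability at least $1-\delta$.

In the second case, view $A=RP(B_0\otimes I)$ as an operator on the range of $P$. For $v$ in this range,
\[
Av-v=RP\bigl((B_0-I)\otimes I\bigr)v+(R-I)v,
\]
so $\norm{A-I}\le\gamma_j+2\eta\le3\gamma_j$. By \eqref{eq:R}, $\norm{(I-\ketbra\Phi\Phi)A\ket\Phi}^2=\ell_0$. The failure probability of \textsc{Run}$(t_j)$ is a sum of nonnegative terms, one for each sequence of Kraus operators. Keep only the sequence $(B_0,\dots,B_0)$. Since $(t_j-1)\cdot3\gamma_j\le1/3$, Lemma \ref{lem:amplify} shows that the failure probability is at least
\[
\norm{(I-\ketbra\Phi\Phi)A^{t_j}\ket\Phi}^2\ge\frac{t_j^2\ell_0}{4}\ge\frac{(t_j\eps_j)^2}{144\chi}.
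\]
So Line \ref{line:long} produces a failure with probability at least $1-\delta$.

\textbf{Complexity analysis.}
The numbers rounded up in Lines \ref{line:short} and \ref{line:long} are at least $1$, and $1/t_j\le9\gamma_j$. Hence iteration $j$ makes $O(\chi\log(1/\delta)\gamma_j/\eps_j^2)$ queries. Finally,
\[
\sum_j\frac{\gamma_j}{\eps_j^2}=\sum_j\Bigl(\frac{\eta}{4^j\eps^2}+\frac{2}{2^j\eps}\Bigr)=O\Bigl(\frac\eta{\eps^2}+\frac1\eps\Bigr).\qedhere
\]
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:leading}
If $\norm{\cE-\cI}_\diamond\le\gamma$, then $\cE$ has Kraus operators $B_0,B_1,\dots$ with $\norm{B_0-I}\le\gamma$ and $\norm{\sum_{a\ge1}B_a^\dag B_a}\le2\gamma$.
\end{lemma}

\begin{proof}
After a unitary change of Kraus operators $\{A_a\}$, we have $c\coloneqq\tr(A_0)/d\in[0,1]$ and $\tr A_a=0$ for $a\ge1$. For every unit vector $\ket v\in\C^d\otimes\C^d$,
\[
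\bigl((\cE-\cI)\otimes\cI\bigr)(\ketbra v\Phi)\,\ket\Phi=\bigl((cA_0-I)\otimes I\bigr)\ket v .
\]
The left side has norm at most $\gamma$, so $\norm{cA_0-I}\le\gamma$. Replace $A_0$ by the two operators $B_0=cA_0$ and $\sqrt{1-c^2}A_0$. Then $\sum_{a\ge1}B_a^\dag B_a=(I-B_0)+(I-B_0^\dag)B_0$ has norm at most $2\gamma$.
\end{proof}

The next lemma refines the binomial argument of \cite{CWZ26}. Its error is relative to the amplitude being amplified, which may be far smaller than $\theta$.

\begin{lemma}\label{lem:amplify}
Let $Q=I-\ketbra\Phi\Phi$. If $\norm{A-I}\le\theta$ and $t\ge1$ is an integer with $(t-1)\theta\le1/3$, then $\norm{QA^t\ket\Phi}\ge\frac t2\norm{QA\ket\Phi}$.
\end{lemma}

\begin{proof}
Let $D=A-I$ and $u=QA\ket\Phi$. Then $D\ket\Phi=\alpha\ket\Phi+u$ with $\abs\alpha\le\theta$, so
\[
QD^i\ket\Phi=\alpha QD^{i-1}\ket\Phi+QD^{i-1}u .
\]
By induction, $\norm{QD^i\ket\Phi}\le i\theta^{i-1}\norm u$. Expanding $(I+D)^t$ gives
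\[
\norm{QA^t\ket\Phi-tu}\le\sum_{i=2}^t\binom ti i\theta^{i-1}\norm u
=t\bigl((1+\theta)^{t-1}-1\bigr)\norm u\le t(e^{1/3}-1)\norm u\le\frac t2\norm u .\qedhere
\]
\end{proof}

For the lower bound, we need to know that every channel far from the unitaries can be moved in a direction orthogonal to the range of its isometry. The proof uses an averaging argument that is standard in the perturbation theory of operator algebras \cite{Chr77}.

\begin{lemma}\label{lem:kappa}
Let $V$ be a Stinespring isometry of a channel $\cN$ on $\C^d$, and let
\[
\kappa=\max_{U\text{ unitary}}\norm{(I-VV^\dag)(U\otimes I_{\mathsf E})V}.
\]
Then $\eta(\cN)\le12\kappa^2$.
\end{lemma}

\begin{proof}
Since $\eta\le2$, we may assume $\kappa<1/2$. Let $Q=VV^\dag$. The commutator $[Q,U\otimes I]$ is block off-diagonal with respect to $Q$, and both blocks have norm at most $\kappa$. Thus $\norm{Q-(U\otimes I)Q(U^\dag\otimes I)}\le\kappa$. Averaging over Haar-random $U$ gives $\norm{Q-I\otimes h}\le\kappa$ for a Hermitian operator $h$ on $\mathsf E$.

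By Weyl's inequality, exactly $d$ eigenvalues of $I\otimes h$ are within $\kappa$ of $1$, and the others are within $\kappa$ of $0$. So $h$ has a unit eigenvector $\ket e$ with $\norm{h-\ketbra ee}\le\kappa$. The Kraus operator $K=(I\otimes\bra e)V$ then satisfies
\[
\norm{I-K^\dag K}=\norm{(I-I\otimes\ketbra ee)V}^2=\norm{(Q-I\otimes\ketbra ee)V}^2\le4\kappa^2 .
\]
The map $\cN-\Ad_K$ is completely positive, so its diamond norm is $\norm{I-K^\dag K}\le4\kappa^2$. For a polar decomposition $K=U\abs K$, we have $\norm{K-U}=\norm{I-\abs K}\le4\kappa^2$. Hence $\norm{\Ad_K-\Ad_U}_\diamond\le8\kappa^2$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:coh-lb}
Let $\cN$ be any channel with input dimension $d$ and output dimension $m\ge2$, and let $0<\eps\le1$. Certification to $\cN$ requires at least $d/(50\eps)$ coherent queries. If $m=d$, it requires $\Omega(d/\eps+\eta d/\eps^2)$ coherent queries.
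\end{theorem}

\begin{proof}
\textbf{The hard instances.}
Let $V$ be a Stinespring isometry of $\cN$ and let $\gamma\in(0,1]$. For each $k\in\{1,\dots,d\}$, we will choose an output state $\omega_k$ and a vector $\ket{w_k}$ such that
\[
V^\dag\ket{w_k}=0,
\qquad
q_k\coloneqq1-(1-\gamma)^2-\gamma\norm{\ket{w_k}}^2\ge\gamma/2 .
\]
Put $P_k=\ketbra kk$ and $C_k=V+(\sqrt\gamma\ket{w_k}-\gamma V\ket k)\bra k$. Then
\begin{equation}\label{eq:Ck}
V^\dag C_k=I-\gamma P_k,
\qquad
C_k^\dag C_k=I-q_kP_k .
\end{equation}
Hence $\cE_k(\rho)=\tr_{\mathsf E}(C_k\rho C_k^\dag)+q_k\bra k\rho\ket k\,\omega_k$ is a channel.

\textbf{The query bound.}
Suppose that a $T$-query algorithm accepts $\cN$ and rejects each $\cE_k$, with probability at least $2/3$. Purify the algorithm, so that it applies isometries between queries and finally measures an accepting projector $M$. Let $u^t$ be its state after $t$ queries, when each query applies $V$ and creates a new environment register. Let $v_k^t$ be the vector obtained with $C_k$ in place of $V$.

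For any vectors $u$ and $v$, with identities on the other registers implicit, \eqref{eq:Ck} gives
\[
\norm{Vu-C_kv}^2-\norm{u-v}^2
=2\gamma\Real\langle P_ku,P_kv\rangle-q_k\norm{P_kv}^2
\le\frac{\gamma^2}{q_k}\norm{P_ku}^2\le2\gamma\norm{P_ku}^2 .
\]
Summing over $k$ and over the queries yields $\sum_k\norm{u^T-v_k^T}^2\le2\gamma T$.

The second term in $\cE_k$ is completely positive, so the algorithm accepts $\cE_k$ with probability at least $\norm{Mv_k^T}^2$. Thus $\norm{u^T-v_k^T}\ge\sqrt{2/3}-\sqrt{1/3}>1/5$ for every $k$, and
\begin{equation}\label{eq:T}
T\ge\frac{d}{50\gamma}.
\end{equation}
It remains to make every $\cE_k$ at least $\eps$-far from $\cN$ with $\gamma$ small.

\textbf{The term $d/\eps$.}
Take $\gamma=\eps$ and $\ket{w_k}=0$, so that $q_k\ge\eps$. Let $\omega_k$ be a pure eigenstate of $\cN(P_k)$ with the least eigenvalue, which is at most $1/2$. Then
\[
\norm{\cE_k(P_k)-\cN(P_k)}_1=q_k\norm{\omega_k-\cN(P_k)}_1\ge\eps .
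\]
So \eqref{eq:T} gives $T\ge d/(50\eps)$.

\textbf{The term $\eta d/\eps^2$.}
Let $m=d$, and let $\kappa\le1$ be as in Lemma \ref{lem:kappa}. If $\eps>\kappa^2/16$, then $\eta<192\eps$ and the previous bound suffices. Otherwise, set $\gamma=4\eps^2/\kappa^2\le1/64$.

By the definition of $\kappa$, there are a unitary $U$ and unit vectors $\ket v,\ket w$ with $V^\dag\ket w=0$ and $\bra w(U\otimes I)V\ket v=\kappa$. Define
\[
L_k(\rho)=\tr_{\mathsf E}(\ketbra wk\rho V^\dag),
\qquad
L_k'(\rho)=\tr_{\mathsf E}(V\rho\ketbra kw).
\]
Since $\tr(U^\dag L_k(\ketbra kv))=\kappa$, we have $\norm{L_k}_\diamond\ge\kappa$. Since $2L_k=(L_k+L_k')-i(iL_k-iL_k')$, there is $z_k\in\{1,i\}$ with $\norm{z_kL_k+\bar z_kL_k'}_\diamond\ge\kappa$.

Take $\ket{w_k}=z_k\ket w$ and any $\omega_k$. Then $q_k=\gamma-\gamma^2\ge\gamma/2$, and $D_k=C_k-V$ has $\norm{D_k}^2=\gamma+\gamma^2$. We can write
\[
(\cE_k-\cN)(\rho)=\sqrt\gamma\,(z_kL_k+\bar z_kL_k')(\rho)-\gamma\,\cN(P_k\rho+\rho P_k)+\tr_{\mathsf E}(D_k\rho D_k^\dag)+q_k\bra k\rho\ket k\,\omega_k .
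\]
The diamond norms of the last three terms sum to at most $4\gamma$. Therefore
\[
\norm{\cE_k-\cN}_\diamond\ge\sqrt\gamma\,\kappa-4\gamma=2\eps-16\eps^2/\kappa^2\ge\eps .
\]
Now \eqref{eq:T} and Lemma \ref{lem:kappa} give $T\ge d\kappa^2/(200\eps^2)\ge\eta d/(2400\eps^2)$.
\end{proof}

\section{Source-code access}\label{sec:src}

\subsection{The algorithm}

\begin{theorem}\label{thm:src-ub}
Let $\cN$ be extreme. Certification to $\cN$ with error probability $\delta$ can be done with $O(\sqrt\chi\log(1/\delta)/\eps)$ source-code queries.
\end{theorem}

\begin{proof}
One query to $W$ prepares a purification of $J(\cE)$. Its component in the range of the known projector $(I-\Pi)\otimes I_{\mathsf E}$ has norm $\sqrt{\ell(\cE)}$. Amplitude estimation \cite{BHMT02} finds this norm within additive error $\xi$, with probability at least $1-\delta$, using $O(\log(1/\delta)/\xi)$ queries. By Lemma \ref{lem:leak}, the norm is $0$ in Case 1 and at least $\eps/(3\sqrt\chi)$ in Case 2. Take $\xi=\eps/(9\sqrt\chi)$, and reject if the estimate exceeds $\eps/(6\sqrt\chi)$.
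\end{proof}

\subsection{Lower bound}

The lower bound $\Omega(\sqrt d/\eps)$ was known for the identity target with inverse queries \cite{JO26}, and for every target without source code \cite{RAS+24}. We extend it to every target with source code, using the hybrid method \cite{BBBV97}.

\begin{theorem}\label{thm:src-lb}
For every channel $\cN$ on $\C^d$ and $0<\eps\le1/32$, certification to $\cN$ requires $\Omega(\sqrt d/\eps)$ source-code queries.
\end{theorem}

\begin{proof}
Fix a source code $W$ for $\cN$. Let $\ket a=W\ket k\ket0$ for uniformly random $k\in\{1,\dots,d\}$. Independently, let $X$ be a Haar-random conjugate of a diagonal $\pm1$ matrix on $\C^d$ with $\abs{\tr X}\le1$. We also write $X$ for $X\otimes I_{\mathsf E}$. Put $x=\bra aX\ket a$ and $y=\sqrt{1-x^2}$.

Every pure state $\psi$ on $\C^d$ satisfies $\E\bra\psi X\ket\psi^2=(d+(\tr X)^2)/(d(d+1))\le1/2$. By convexity, $\E x^2\le1/2$. So $y^2\ge1/4$ with probability at least $1/3$, and we condition on this event.

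Write $X\ket a=x\ket a+y\ket b$ with $\ket b$ a unit vector orthogonal to $\ket a$. Since $X^2=I$, we have $X\ket b=y\ket a-x\ket b$. Let
\[
A=X\ketbra aa-\ketbra aaX=y(\ketbra ba-\ketbra ab),
\qquad
W'=e^{\theta A}W,
\qquad
\theta=8\eps\le1/4 .
\]
Then $W'\ket k\ket0=\cos(\theta y)\ket a+\sin(\theta y)\ket b$. Replacing $W$ by $W'$ changes the expectation of $X$ on input $\ket k$ by
\[
y\sin(2\theta y)-x\bigl(1-\cos(2\theta y)\bigr)\ge\theta y^2-2\theta^2y^2\ge\theta/8=\eps .
\]
So $W'$ implements a channel that is $\eps$-far from $\cN$.

Fix a unit vector $u$, possibly on a larger system. Then $\norm{Au}\le\norm{\bra au}+\norm{\bra aXu}$. For fixed $X$, the vectors $\ket a$ are orthonormal as $k$ varies, and so are the vectors $X\ket a$. Hence $\E\norm{Au}^2\le4/d$ before conditioning, and $\E\norm{Au}^2\le12/d$ after conditioning. Since $A$ is anti-Hermitian, $\norm{(e^{\pm\theta A}-I)u}\le\theta\norm{Au}$.

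Now replace the $T$ queries of an algorithm one at a time, applying this bound to the states of the run with $W$. The bound covers inverse and controlled queries as well. The expected distance between the final states for $W$ and $W'$ is therefore at most $T\theta\sqrt{12/d}$. A correct algorithm makes this distance at least $1/5$, so $T=\Omega(\sqrt d/\eps)$.
\end{proof}

\section{Flat targets}\label{sec:flat}

A channel of Kraus rank $r>d$ is never extreme, so $\chi=\infty$ and we need a different hypothesis. Let $K_1,\dots,K_r$ be linearly independent Kraus operators of $\cN$, and write $K_y=\sum_iy_iK_i$. For $b\ge1$, call $\cN$ \emph{$b$-flat} if
\begin{equation}\label{eq:flat}
\frac{\norm y^2}{br}\le\norm{K_y}_\Phi^2
\quad\text{and}\quad
\norm{K_y}^2\le\frac{b\norm y^2}{r}
\qquad\text{for all }y\in\C^r .
\end{equation}

\subsection{The algorithm}

We use three known bounds for testing whether an $n$-dimensional state equals a known state or is $\xi$-far from it in trace norm. It suffices to have $O(n^{3/2}/\xi^2)$ copies with single-copy measurements \cite{BCL20,CLO22}, or $O(n/\xi^2)$ copies with collective measurements \cite{BOW19}, or $O(n/\xi)$ queries to a circuit that prepares a purification and to its inverse \cite{GL20}.

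\begin{theorem}\label{thm:flat-ub}
Let $\cN$ be $b$-flat with Kraus rank $r$. With constants depending on $b$, certification to $\cN$ can be done with $O((d+r^{3/2})/\eps^2)$ incoherent queries, $O((d+r)/\eps^2)$ coherent queries, or $O((\sqrt d+r)/\eps)$ source-code queries.
\end{theorem}

\begin{proof}
Run two tests, each with error probability at most $1/6$, and accept if both accept. The first distinguishes $\ell(\cE)=0$ from $\ell(\cE)\ge\eps^2/(36d)$. As before, this takes $O(d/\eps^2)$ incoherent or $O(\sqrt d/\eps)$ source-code queries. The second certifies the $(r+1)$-dimensional state $\Pi J(\cE)\Pi\oplus\ell(\cE)$ to $J(\cN)\oplus0$, with $\xi=\eps/(2b^2)$. One query and a known channel prepare this state. The costs are as claimed, and $\cN$ is accepted with probability at least $2/3$.

Suppose that $\norm{\cE-\cN}_\diamond\ge\eps$ and $\ell(\cE)<\eps^2/(36d)$. By \eqref{eq:parallel}, $\norm{\cE-\cE^\parallel}_\diamond\le\eps/2$, so $\Lambda=\cE^\parallel-\cN$ has $\norm\Lambda_\diamond\ge\eps/2$. The spectral decomposition of $J(\Lambda)$ gives $\Lambda=\sum_j\lambda_j\Ad_{L_j}$ with $L_j\in S$ and $\norm{L_j}_\Phi=1$. By \eqref{eq:flat}, $\norm{L_j}\le b$. Hence
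\[
\eps/2\le b^2\sum_j\abs{\lambda_j}=b^2\norm{\Pi J(\cE)\Pi-J(\cN)}_1 ,
\]
and the second test rejects with probability at least $5/6$.
\end{proof}

\subsection{Lower bound}

We use the Brascamp--Lieb inequality \cite{BL76} in the following form. If a probability density on a Euclidean space is proportional to $e^{-\norm x^2/(2s^2)}f(x)$ with $f\ge0$ log-concave, then its covariance operator has norm at most $s^2$.

\begin{theorem}\label{thm:flat-lb}
Let $\cN$ be $b$-flat with Kraus rank $r>d$, and let $\tau=1-d^2/r^2$. For $0<\eps\le10^{-6}\tau/b$, certification to $\cN$ requires
\[
\Omega\Bigl(\frac{\tau^2}{b^{5/2}}\cdot\frac{r^{3/2}}{\eps^2}\Bigr)
\]
incoherent queries, even with ancillas and adaptivity.
\end{theorem}

\begin{proof}
\textbf{The hard instances.}
With $\Lambda_X$ as in \eqref{eq:LambdaX}, let $\cK$ be the real space of Hermitian $r\times r$ matrices $X$ with $\Lambda_X^\dag(I)=0$. Equip it with the Frobenius inner product. Its dimension $D$ satisfies $D\ge r^2-d^2=\tau r^2\ge5$. If $X\in\cK$ and $\norm X\le1$, then $\cE_X\coloneqq\cN+\Lambda_X=\Lambda_{I+X}$ is a channel.

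Let $Z$ be a standard Gaussian vector in $\cK$. Adding an independent standard Gaussian vector in $\cK^\perp$ gives a GUE matrix, whose expected norm is at most $3\sqrt r$. By Jensen's inequality, $\E\norm Z\le3\sqrt r$. So $\norm Z\le30\sqrt r$ with probability at least $0.9$. The Chernoff bound gives $\Pr[\norm Z_{\mathrm F}^2<D/100]\le(e/100)^{D/2}<0.01$.

Our prior is the law of
\[
X=sZ\quad\text{conditioned on }\norm Z\le30\sqrt r,
\qquad
s=\frac{3000\,b\,\eps}{\tau\sqrt r}.
\]
By the assumption on $\eps$, we always have $\norm X\le1/2$. With probability at least $0.98$, we also have $\norm Z_1\ge\norm Z_{\mathrm F}^2/\norm Z\ge\tau r^{3/2}/3000$.

Let $F$ be the map $y\mapsto(K_y\otimes I)\ket\Phi$. Then $J(\Lambda_X)=FX^{\mathsf T}F^\dag$, and $F^\dag F\succeq I/(br)$ by \eqref{eq:flat}. So with probability at least $0.98$,
\[
\norm{\cE_X-\cN}_\diamond\ge\norm{J(\Lambda_X)}_1\ge\frac{\norm X_1}{br}\ge\eps .
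\]

\textbf{One experiment.}
Consider an input state $\rho$, possibly with an ancilla, and a POVM $\{M_o\}$. We write sums over outcomes; continuous outcomes are treated in the same way. Let $V=\sum_iK_i\otimes\ket i$. Let $\sigma_o\succeq0$ be the reduced operator of $(M_o\otimes I_{\mathsf E})V\rho V^\dag$ on the environment. Write $\sigma_o=p_0(o)\omega_o$, where $\omega_o$ is a state. Since $\cE_X(\rho)=\tr_{\mathsf E}((I+X)_{\mathsf E}V\rho V^\dag)$, the outcome distribution under $\cE_X$ is
\begin{equation}\label{eq:likelihood}
p_X(o)=p_0(o)\bigl(1+\tr(X\omega_o)\bigr).
\end{equation}
The state $\sigma=\sum_o\sigma_o$ satisfies $\bra y\sigma\ket y\le\norm{K_{\bar y}}^2$, so $\norm\sigma\le b/r$ by \eqref{eq:flat}. Bounding the relative entropy by the chi-squared divergence gives
\begin{equation}\label{eq:onestep}
\mathrm{KL}(p_X\,\|\,p_0)\le\sum_op_0(o)\tr(X\omega_o)^2\le\tr(X^2\sigma)\le\frac br\norm X_{\mathrm F}^2 .
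\end{equation}

\textbf{The posterior.}
Consider a $T$-query algorithm, and include its random seed at the start of the transcript. Draw $X$ from the prior and run the algorithm on $\cE_X$. Each experiment is determined by the preceding transcript. By \eqref{eq:likelihood}, the posterior density of $X$ after $t$ outcomes is proportional to
\[
e^{-\norm X_{\mathrm F}^2/(2s^2)}\cdot\mathbf 1\bigl[\norm X\le30s\sqrt r\bigr]\cdot\prod_{i=1}^t\bigl(1+\tr(X\omega^{(i)})\bigr),
\]
where $\omega^{(i)}$ is the state attached to the $i$-th outcome. The indicator and the affine factors are log-concave. So the posterior covariance $\Sigma_t$ satisfies $\norm{\Sigma_t}\le s^2$ for every transcript.

Let $m_t\in\cK$ be the posterior mean. It is a martingale, with $m_0=0$ by symmetry and $\norm{m_t}\le1/2$. Let $\omega=\omega^{(t+1)}$, and let $\omega_{\cK}$ be its orthogonal projection onto $\cK$. Writing $\E_t$ for the posterior expectation, Bayes' rule gives
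\[
m_{t+1}=\frac{\E_t[X(1+\tr(X\omega))]}{1+\tr(m_t\omega)}=m_t+\frac{\Sigma_t(\omega_{\cK})}{1+\tr(m_t\omega)} .
\]
Since $\norm{\omega_{\cK}}_{\mathrm F}\le1$, each increment has Frobenius norm at most $2s^2$. Martingale increments are orthogonal, so
\begin{equation}\label{eq:mean}
\E\norm{m_t}_{\mathrm F}^2\le4ts^4 .
\end{equation}

\textbf{Conclusion.}
Let $\mathsf P_1$ be the law of the transcript in this experiment, and let $\mathsf P_0$ be its law under $\cN$. Because \eqref{eq:likelihood} is affine in $X$, the conditional law of outcome $t+1$ under $\mathsf P_1$ is $p_{m_t}$. The chain rule, \eqref{eq:onestep}, and \eqref{eq:mean} give
\[
\mathrm{KL}(\mathsf P_1\,\|\,\mathsf P_0)\le\frac br\sum_{t=0}^{T-1}\E\norm{m_t}_{\mathrm F}^2\le\frac{2bT^2s^4}{r}.
\]
A correct algorithm rejects with probability at least $0.98\cdot2/3$ under $\mathsf P_1$ and at most $1/3$ under $\mathsf P_0$. So the total variation distance exceeds $0.3$, and by Pinsker's inequality the relative entropy exceeds $0.18$. Hence $T\ge0.3\sqrt{r/b}/s^2$, which is the claimed bound.
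\end{proof}

\section{Random targets}\label{sec:random}

\subsection{The ensemble}

Let $G_1,\dots,G_r$ be independent $d\times d$ matrices whose entries are independent, circularly symmetric complex Gaussians of variance $1/d$. For a noise strength $p\in(0,1]$, define the channel
\[
\cN_p=(1-p)\Ad_M+\frac pr\sum_{i=1}^r\Ad_{G_iM},
\qquad
M=\Bigl((1-p)I+\frac pr\sum_{i=1}^rG_i^\dag G_i\Bigr)^{-1/2}.
\]
The Stinespring isometry of $\cN_1$ is the polar part of a Gaussian matrix, so it is Haar distributed; see \cite{KNP+21}. In this section $\beta\in(0,1/2]$ is fixed, constants may depend on $\beta$, and $o(\cdot)$ refers to $d\to\infty$, uniformly in $r$.

\begin{theorem}\label{thm:random}
Let $2\le r\le d/\beta$. With probability $1-o(1)$:
\begin{enumerate}
\item $\cN_1$ has Kraus rank $r$ and is $O(1)$-flat;
\item $\eta(\cN_p)=\Theta(p)$ for all $p\in(0,1]$;
\item if $r\le(1-\beta)d$, then $\chi(\cN_p)=O(d)$ for all $p\in(0,1]$.
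\end{enumerate}
\end{theorem}

\begin{proof}
Write $G_y=\sum_iy_iG_i$. Assume the conclusion of Lemma \ref{lem:gauss} below, and for the third part also that of Lemma \ref{lem:riesz}. Then $I/2\preceq M\preceq4I$ for all $p$.

\textbf{Flatness.}
For $\cN_1$ we have $K_y=G_yM/\sqrt r$, so \eqref{eq:flat} follows from Lemma \ref{lem:gauss}.

\textbf{Distance to the unitary channels.}
Since $\norm{M^{-2}-I}\le3p$, we have $\norm{M-I}=O(p)$, and hence $\norm{\cN_p-\cI}_\diamond=O(p)$. Conversely, $\norm{G_yM}_\Phi\ge\norm y/4$, so $J(\cN_p)$ has at least $r$ eigenvalues that are at least $p/(16r)$. As $r\ge2$, its largest eigenvalue is at most $1-p/32$. It is therefore $\Omega(p)$-far in trace norm from every pure state, including the Choi state of every unitary channel.

\textbf{The condition number.}
Let $S_0=\operatorname{span}\{I,G_1,\dots,G_r\}$. Every $\Lambda\in\cL(S_0)$ has the form $\Lambda=x\cI+\Lambda'$ with $x$ real and
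\[
\Lambda'(\rho)=G_y\rho+\rho G_y^\dag+\sum_{i,j}X_{ij}G_j\rho G_i^\dag .
\]
Then $\Lambda^\dag(I)$ is the matrix $\Gamma$ of Lemma \ref{lem:riesz}. Diagonalize $X$, and use the two lemmas together with $\norm X_1\le\sqrt r\norm X_{\mathrm F}$. This gives
\[
\norm{\Lambda'}_\diamond\le2C\norm y+C^2\norm X_1=O(\sqrt r)\norm\Gamma_\Phi .
\]
Also $\abs x\le\norm\Gamma_\Phi+\norm{(\Lambda')^\dag(I)}\le\norm\Gamma_\Phi+\norm{\Lambda'}_\diamond$. Hence $\mu(S_0)=O(\sqrt r)$.

The Kraus space $S$ of $\cN_p$ lies in $S_0M$. So every element of $\cL(S)$ is $\Lambda\circ\Ad_M$ for some $\Lambda\in\cL(S_0)$. This map has diamond norm at most $16\norm\Lambda_\diamond$. Its adjoint sends $I$ to $M\Gamma M$, and $\norm{M\Gamma M}_\Phi\ge\norm\Gamma_\Phi/4$. Thus $\mu(S)\le64\mu(S_0)=O(\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main-random}]
Apply Theorem \ref{thm:random} with $p=1$, so that $\eta=\Theta(1)$. If $r\le(1-\beta)d$, then $\chi=O(d)$, and Theorem \ref{thm:main-all} gives all the bounds. If $(1+\beta)d\le r\le d/\beta$, the upper bounds are those of Theorem \ref{thm:flat-ub}. The incoherent lower bound is Theorem \ref{thm:flat-lb} with $\tau\ge1-(1+\beta)^{-2}$, and the coherent lower bound is Theorem \ref{thm:coh-lb}.
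\end{proof}

\subsection{Technical lemmas}

We use two standard facts about Gaussian matrices; see \cite[Chapter 6]{AS17}.
\begin{enumerate}[label=(G\arabic*)]
\item For $n\le N$, an $N\times n$ matrix of independent standard real or complex Gaussians has all its singular values within $\sqrt n+o(\sqrt N)$ of $\sqrt N$, with probability $1-o(1)$ as $N\to\infty$.
\item A complex Gaussian matrix $F$ with at most $d$ rows and columns and entries of variance $1/d$ satisfies $\Pr[\norm F>3+u]\le e^{-du^2}$ for $u\ge0$.
\end{enumerate}

\begin{lemma}\label{lem:gauss}
Let $2\le r\le d/\beta$. There is $C=C(\beta)$ such that, with probability $1-o(1)$,
\[
\frac1{16}I\preceq\frac1r\sum_iG_i^\dag G_i\preceq4I
\qquad\text{and}\qquad
\frac12\norm y\le\norm{G_y}_\Phi\le\norm{G_y}\le C\norm y\quad\text{for all }y\in\C^r .
\]
\end{lemma}

\begin{proof}
For the first claim, apply (G1) to the $rd\times d$ matrix obtained by stacking the $G_i$, and note that $1-1/\sqrt2>1/4$. For the lower bound on $\norm{G_y}_\Phi$, apply (G1) to the $d^2\times r$ matrix whose columns are the vectorized $G_i$. For each unit vector $y$, the matrix $G_y$ is distributed as $G_1$. The upper bound thus follows from (G2) and a union bound over a $1/2$-net of the unit sphere of $\C^r$, which can be taken to have at most $5^{2r}$ points.
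\end{proof}

For the last lemma we need the following result.

\begin{theorem}[{Spectrum universality, unbounded case \cite[Section 2.2.1]{BvH24}}]\label{thm:bvh}
Let $H=H_0+\sum_aH_a$, where $H_0$ is a fixed $L\times L$ Hermitian matrix and the $H_a$ are independent centered Hermitian random matrices. Let $H^{\mathrm G}$ be the Gaussian matrix whose entries have the same mean and covariance. Put
\[
\sigma^2=\norm{\E(H-H_0)^2},
\qquad
\sigma_*^2=\sup_{\norm v=\norm w=1}\E\abs{\langle v,(H-H_0)w\rangle}^2,
\qquad
\bar R^2=\E\max_a\norm{H_a}^2 .
\]
There is an absolute constant $C_0$ such that, for all $t\ge0$ and $R\ge(\bar R\sigma)^{1/2}+\sqrt2\,\bar R$,
\[
\Pr\Bigl[\mathrm d_{\mathrm H}\bigl(\operatorname{sp}H,\operatorname{sp}H^{\mathrm G}\bigr)>C_0\bigl(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\bigr),\ \max_a\norm{H_a}\le R\Bigr]\le Le^{-t}.
\]
Here $\operatorname{sp}$ is the spectrum and $\mathrm d_{\mathrm H}$ is the Hausdorff distance.
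\end{theorem}

A generic channel of Kraus rank at most $d$ is known to be extreme \cite{FL16}. The next lemma is a quantitative version of that fact.

\begin{lemma}\label{lem:riesz}
Let $r\le(1-\beta)d$. With probability $1-o(1)$, for all real $x$, all $y\in\C^r$, and all Hermitian $r\times r$ matrices $X$, the matrix
\[
\Gamma=xI+G_y+G_y^\dag+\sum_{i,j}X_{ij}G_i^\dag G_j
\]
satisfies $\norm\Gamma_\Phi\ge\frac\beta2\bigl(\norm X_{\mathrm F}^2+2\norm y^2\bigr)^{1/2}$.
\end{lemma}

\begin{proof}
The pairs $\xi=(X,y)$ form a real space of dimension $n=r^2+2r$, with inner product $\langle\xi,\xi'\rangle=\tr(XX')+2\Real\langle y,y'\rangle$. The traceless Hermitian $d\times d$ matrices form a real space of dimension $N=d^2-1$, with the Frobenius inner product. Let $Y$ be the real-linear map that sends $\xi$ to the traceless part of $\Gamma$. It does not depend on $x$. It suffices to show that its least singular value satisfies $s_{\min}(Y)\ge\beta\sqrt d/2$.

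\textbf{Independent summands.}
For $a\in\{1,\dots,d\}$, let $F_a$ be the $d\times r$ matrix with columns $G_1^\dag\ket a,\dots,G_r^\dag\ket a$. These matrices are independent, with independent Gaussian entries of variance $1/d$. We have $Y=\sum_aY_a$, where $Y_a\xi$ is the traceless part of
\[
F_aXF_a^\dag+F_a\bar y\bra a+\bigl(F_a\bar y\bra a\bigr)^\dag .
\]
Since $\E F_aXF_a^\dag$ is a multiple of $I$, each $Y_a$ is centered. Also $\norm{Y_a}\le\norm{F_a}^2+2\norm{F_a}$. By (G2) and a union bound, $\E\max_a\norm{Y_a}^2=O(1)$.

\textbf{The covariance.}
For traceless Hermitian $B$,
\[
\tr(B\,Y_a\xi)=\tr(BF_aXF_a^\dag)+2\Real\bigl(\bra aBF_a\bar y\bigr).
\]
Quadratic and linear terms are uncorrelated. Wick's formula gives
\[
\E\bigl[\tr(B\,Y_a\xi)\tr(B'\,Y_a\xi')\bigr]
=\frac{\tr(BB')\tr(XX')}{d^2}+\frac2d\Real\bigl(\bra aBB'\ket a\langle y,y'\rangle\bigr).
\]
Summing over $a$, we obtain
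\[
\E\bigl[\tr(B\,Y\xi)\tr(B'\,Y\xi')\bigr]=\frac1d\tr(BB')\langle\xi,\xi'\rangle .
\]
So, in orthonormal bases, $Y$ has the same mean and covariance as an $N\times n$ matrix $Y^{\mathrm G}$ of independent real Gaussians of variance $1/d$. By (G1), with probability $1-o(1)$,
\[
s_{\min}(Y^{\mathrm G})\ge\frac{\sqrt N-\sqrt n-o(d)}{\sqrt d}\ge(\beta-o(1))\sqrt d .
\]

\textbf{Universality.}
Apply Theorem \ref{thm:bvh} to
\[
H=\begin{pmatrix}\sqrt d\,I_n&Y^{\mathsf T}\\ Y&-\sqrt d\,I_N\end{pmatrix}.
\]
Its positive eigenvalues are $(d+s_i(Y)^2)^{1/2}$ for $i=1,\dots,n$, and its other eigenvalues are at most $-\sqrt d$. The same holds for $H^{\mathrm G}$ and $Y^{\mathrm G}$.

The parameters satisfy $L\le2d^2$, $\sigma\le\sqrt d$, $\sigma_*\le1/\sqrt d$, and $\bar R=O(1)$. For large $d$ we may take $R=d^{1/3}$ and $t=3\ln d$. By Markov's inequality, $\max_a\norm{Y_a}\le R$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, the two spectra are within Hausdorff distance $O(d^{4/9}\log d)=o(\sqrt d)$.

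Every positive eigenvalue of $H$ is then within $o(\sqrt d)$ of a positive eigenvalue of $H^{\mathrm G}$. Therefore
\[
\bigl(d+s_{\min}(Y)^2\bigr)^{1/2}\ge\bigl(\sqrt{1+\beta^2}-o(1)\bigr)\sqrt d ,
\]
which gives $s_{\min}(Y)\ge(\beta-o(1))\sqrt d$.
\end{proof}

\begin{thebibliography}{BBBV97x}
\small

\bibitem[AS17]{AS17} G. Aubrun and S. J. Szarek. \emph{Alice and Bob Meet Banach}. American Mathematical Society, 2017.

\bibitem[BBBV97]{BBBV97} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1997.

\bibitem[BCL20]{BCL20} S. Bubeck, S. Chen, and J. Li. Entanglement is necessary for optimal quantum property testing. \emph{FOCS}, 2020.

\bibitem[BHMT02]{BHMT02} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.

\bibitem[BL76]{BL76} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

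\bibitem[BOW19]{BOW19} C. B\u{a}descu, R. O'Donnell, and J. Wright. Quantum state certification. \emph{STOC}, 2019.

\bibitem[BvH24]{BvH24} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024. arXiv:2201.05142.

\bibitem[CGO+26]{CGO+26} K. Chen, F. Girardi, A. Oufkir, N. Yu, and Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369, 2026.

\bibitem[CHLL22]{CHLL22} S. Chen, B. Huang, J. Li, and A. Liu. Tight bounds for quantum state certification with incoherent measurements. \emph{FOCS}, 2022.

\bibitem[Cho75]{Cho75} M.-D. Choi. Completely positive linear maps on complex matrices. \emph{Linear Algebra Appl.} 10, 1975.

\bibitem[Chr77]{Chr77} E. Christensen. Perturbation of operator algebras. \emph{Invent. Math.} 43, 1977.

\bibitem[CLO22]{CLO22} S. Chen, J. Li, and R. O'Donnell. Toward instance-optimal state certification with incoherent measurements. \emph{COLT}, 2022.

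\bibitem[CWZ26]{CWZ26} K. Chen, Q. Wang, and Z. Zhang. Strict hierarchy for quantum channel certification to unitary. arXiv:2604.26900, 2026.

\bibitem[DKG12]{DKG12} R. Demkowicz-Dobrza\'nski, J. Ko{\l}ody\'nski, and M. Gu\c{t}\u{a}. The elusive Heisenberg limit in quantum-enhanced metrology. \emph{Nat. Commun.} 3, 2012.

\bibitem[Eld13]{Eld13} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem[FFGO23]{FFGO23} O. Fawzi, N. Flammarion, A. Garivier, and A. Oufkir. Quantum channel certification with incoherent measurements. \emph{COLT}, 2023. arXiv:2303.01188.

\bibitem[FL16]{FL16} S. Friedland and R. Loewy. On the extreme points of quantum channels. \emph{Linear Algebra Appl.} 498, 2016. arXiv:1309.5898.

\bibitem[GJD26]{GJD26} H. Ghosh, A. Jackson, and A. Datta. Lower bounds for testing the completely depolarizing channel. arXiv:2611.20366, 2026.

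\bibitem[GL20]{GL20} A. Gily\'en and T. Li. Distributional property testing in a quantum world. \emph{ITCS}, 2020. arXiv:1902.00814.

\bibitem[HKOT23]{HKOT23} J. Haah, R. Kothari, R. O'Donnell, and E. Tang. Query-optimal estimation of unitary channels in diamond distance. \emph{FOCS}, 2023.

\bibitem[JO26]{JO26} S. Jeon and C. Oh. On the query complexity of unitary channel certification. \emph{npj Quantum Inf.}, 2026. arXiv:2507.17254.

\bibitem[KLSL14]{KLSL14} E. M. Kessler, I. Lovchinsky, A. O. Sushkov, and M. D. Lukin. Quantum error correction for metrology. \emph{Phys. Rev. Lett.} 112, 2014.

\bibitem[KNP+21]{KNP+21} R. Kukulski, I. Nechita, {\L}. Pawela, Z. Pucha{\l}a, and K. \.{Z}yczkowski. Generating random quantum channels. \emph{J. Math. Phys.} 62, 2021.

\bibitem[LA24]{LA24} Y. Liu and J. Acharya. The role of randomness in quantum state certification with unentangled measurements. \emph{COLT}, 2024.

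\bibitem[OW15]{OW15} R. O'Donnell and J. Wright. Quantum spectrum testing. \emph{STOC}, 2015.

\bibitem[RAS+24]{RAS+24} G. Rosenthal, H. Aaronson, S. Subramanian, A. Datta, and T. Gur. Quantum channel testing in average-case distance. arXiv:2409.12566, 2024.

\bibitem[RS08]{RS08} O. Regev and L. Schiff. Impossibility of a quantum speed-up with a faulty oracle. \emph{ICALP}, 2008.

\end{thebibliography}

\end{document}
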